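# The Sharp Range of Constant Inertia for Split Equality Monotone Inclusion and $f$-Fixed Point Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the relaxed inertial iteration with inertial parameter $\sigma\in(0,1)$ and relaxation parameter $\rho\in(0,1]$. We prove that it converges for every strict contraction of every Banach space if and only if
$$\rho\le\Big(\frac{1-\sigma}{1+\sigma}\Big)^2 .$$
In this range, the residual of a nonexpansive mapping with a fixed point is $O(n^{-1/2})$ in every Banach space. In the same range, an anchored version converges strongly for consistent split equality problems with Bregman relatively $f$-nonexpansive mappings, maximal monotone mappings, and monotone mappings that are uniformly continuous on bounded sets. The kernel $f$ is assumed strongly coercive, and bounded, uniformly convex and uniformly Fréchet differentiable on bounded sets. The inertial term need not be damped by any summability condition or online rule. Outside the range, the iteration diverges exponentially for a strict contraction of some finite-dimensional $\ell_p$ space with $2\le p<\infty$.

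**KEYWORDS:** Inertial method, critical damping, split equality problem, monotone inclusion, $f$-fixed point, nonexpansive mapping, Banach spaces

## 1 | INTRODUCTION

Let $E$ be a reflexive real Banach space with dual $E^*$. We call a convex function $f:E\to\mathbb R$ a *regular kernel* if

- $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and
- on bounded sets, $f$ is bounded, uniformly Fréchet differentiable and uniformly convex.

The last property means that each ball has a nondecreasing function $\psi$, positive on $(0,\infty)$, such that on this ball
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)-t(1-t)\psi(\|x-y\|),\qquad t\in[0,1].$$
For example, $\frac12\|\cdot\|^2$ is a regular kernel when $E$ is uniformly convex and uniformly smooth. We write $f^*$ for the conjugate of $f$, and $D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle$ for the Bregman distance.

The set of *$f$-fixed points* of $T:E\to E^*$ is $F_f(T)=\{x:Tx=\nabla f(x)\}$. The mapping $T$ is *$f$-nonexpansive* if $\|Tx-Ty\|\le\|\nabla f(x)-\nabla f(y)\|$ for all $x,y$. Following Wega and Zegeye [21], $T$ is *Bregman relatively $f$-nonexpansive* if

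- $F_f(T)\ne\emptyset$, and $D_f(q,\nabla f^*(Tx))\le D_f(q,x)$ for all $q\in F_f(T)$ and $x\in E$;
- $x_n\rightharpoonup x$ and $Tx_n-\nabla f(x_n)\to0$ imply $x\in F_f(T)$.

Zegeye et al. [25] introduced the problem of finding a point of
$$\Omega=\big\{(x,x')\in\big(F_f(T)\cap(A+B)^{-1}0\big)\times\big(F_g(G)\cap(C+D)^{-1}0\big):Sx=Kx'\big\}.\tag{1}$$
Here $A,B,C,D$ are monotone, $S,K$ are linear, and $T,G$ are Bregman relatively nonexpansive for $f$ and $g$. They asked for an inertial method that solves (1) in Banach spaces.

Inertial methods go back to Polyak [13]. For a mapping $N$ of a Banach space $X$ into itself, the basic relaxed inertial iteration is
$$\omega_n=\xi_n+\sigma(\xi_n-\xi_{n-1}),\qquad \xi_{n+1}=(1-\rho)\omega_n+\rho N\omega_n .\tag{2}$$
In Hilbert spaces, $\sigma$ may be a constant, as Alvarez and Attouch [2] showed for the proximal method. If $N$ is nonexpansive and has a fixed point, then (2) converges weakly whenever
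$$\rho<\rho_H(\sigma):=\frac{(1-\sigma)^2}{1-\sigma+2\sigma^2};\tag{3}$$
see Attouch and Cabot [3] and Maulén et al. [11]. The proofs rest on inner product identities.

In Banach spaces, the usual remedy is an online safeguard. The algorithm of [25] chooses $\sigma_n$ so that $\sigma_n\|\nabla f(x_n)-\nabla f(x_{n-1})\|=o(\alpha_n)$, where $\alpha_n\to0$ is the weight of an anchor point. The inertial term is then a negligible perturbation of a method without inertia. Moreover, [25] assumes that both $f$ and $f^*$ are strongly convex. This makes $D_f(y,x)$ comparable to $\|x-y\|^2$, so the space has type 2 and cotype 2 and is isomorphic to a Hilbert space [10]. Other Bregman inertial methods, such as [20, 23], treat minimization under additional assumptions on the kernel. This leaves the following question.

**Question 1.** For which constants $(\sigma,\rho)$ does the inertial method converge without a safeguard, whatever the geometry of the space?

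We prove that the answer is exactly
$$\rho\le\rho_c(\sigma):=\Big(\frac{1-\sigma}{1+\sigma}\Big)^2.\tag{4}$$
For $\rho<1$, this is the condition that (2) with $N=0$ does not oscillate, so $\rho_c$ is the curve of critical damping. Every $\sigma\in(0,1)$ is allowed. Since $16(1-\sigma+2\sigma^2)-7(1+\sigma)^2=(3-5\sigma)^2$, we also have $\rho_c\ge\frac7{16}\rho_H$. Thus only a constant factor in $\rho$ is lost relative to (3).

Our results are as follows.

- Theorem 1 gives strong convergence for the consistent problem (1) under (4), for regular kernels and for $A,C$ uniformly continuous on bounded sets.
- Theorem 2 treats nonexpansive mappings with a fixed point under (4), including a residual bound valid in every Banach space.
- Theorem 3 shows that a stationary linear method whose step response overshoots diverges for some strict contraction of some $\ell_p^d$.
- Theorem 4 concludes that (4) is necessary and sufficient.

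Two ideas come from elsewhere. The first is to rewrite a multistep recursion as a convex combination. Hundsdorfer et al. [8, 9] use this to characterize boundedness of numerical methods for differential equations. The boundedness mechanism in Lemma 7 is theirs. Their necessity results concern mappings that are only required not to increase a seminorm, whereas Theorem 3 produces a single strict contraction of a uniformly convex space. The second idea is to use Lipschitz test functions as the coordinates of an extremal orbit, as Bravo and Cominetti [4] do for the Krasnosel'skiĭ–Mann iteration.

Divergence of momentum methods for linear contractions was studied in [1, 7]. Finite-dimensional linear examples cannot detect (4); see Section 5.

## 2 | PRELIMINARIES

We denote normalized duality mappings by $J$. A *strict contraction* is a mapping with Lipschitz constant less than $1$.

**Lemma 1.** (Zălinescu [24, Section 3.6]; Butnariu and Resmerita [5]) Let $f$ be a regular kernel on $E$.

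(i) $f^*$ is a regular kernel and $\nabla f^*=(\nabla f)^{-1}$. Both gradients are bounded and uniformly continuous on bounded sets.

(ii) For bounded sequences, $D_f(x_n,y_n)\to0$ if and only if $x_n-y_n\to0$.

(iii) Let $Q$ be nonempty, closed and convex. Then $D_f(\cdot,x)$ has a unique minimizer $u=P_Q^f(x)$ on $Q$, and for all $y\in Q$,
$$\langle y-u,\nabla f(x)-\nabla f(u)\rangle\le0,\qquad D_f(y,u)+D_f(u,x)\le D_f(y,x).$$

**Lemma 2.** (Rockafellar [16]) Let $E$ be reflexive, smooth and strictly convex, and let $B$ be maximal monotone. Then $J+B$ is onto and its inverse is single-valued. If $A:E\to E^*$ is monotone and continuous, then $A+B$ is maximal monotone.

**Lemma 3.** (Saejung and Yotkaew [17]) Let $\Gamma_n\ge0$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\Gamma_{n+1}\le(1-\beta_n)\Gamma_n+\beta_nb_n$. Suppose that $\limsup_k b_{n_k}\le0$ whenever $\liminf_k(\Gamma_{n_k+1}-\Gamma_{n_k})\ge0$. Then $\Gamma_n\to0$.

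**Lemma 4.** (Cominetti et al. [6]; Reich [14]) Let $\mathcal N$ be a nonexpansive mapping of a Banach space with a fixed point $q$. Let $b\in(0,1)$ and $x_{n+1}=bx_n+(1-b)\mathcal Nx_n$ for $n\ge1$. Then
$$\|x_{n+1}-\mathcal Nx_{n+1}\|\le\frac{2\|x_1-q\|}{\sqrt{\pi nb(1-b)}}.$$
If the space is uniformly convex with a Fréchet differentiable norm, then $\{x_n\}$ converges weakly to a fixed point.

**Lemma 5.** (Reich [15]; Xu [22]) Let $X$ be uniformly smooth, let $N:X\to X$ be nonexpansive with a fixed point, and let $\bar\xi\in X$. There is a fixed point $q$ such that $\limsup_n\langle\bar\xi-q,J(y_n-q)\rangle\le0$ for every bounded sequence with $y_n-Ny_n\to0$.

**Lemma 6.** (McShane [12]) A real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant and the same bound on its absolute value, if it has one. Coordinatewise, Lipschitz mappings into $\ell_\infty^d$ extend with the same constant.

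## 3 | MAIN RESULTS

**Assumptions**

- (A1) $E_1,E_2$ are reflexive, smooth and strictly convex real Banach spaces, and $E_3$ is a real Banach space.
- (A2) $f$ and $g$ are regular kernels on $E_1$ and $E_2$.
- (A3) $T$ is Bregman relatively $f$-nonexpansive and $G$ is Bregman relatively $g$-nonexpansive.
- (A4) $A:E_1\to E_1^*$ and $C:E_2\to E_2^*$ are monotone and uniformly continuous on bounded sets. The mappings $B$ on $E_1$ and $D$ on $E_2$ are maximal monotone.
- (A5) $S:E_1\to E_3$ and $K:E_2\to E_3$ are bounded and linear, and $\Omega\neq\emptyset$.
- (A6) For some $\sigma\in(0,1)$ and $\rho_0>0$, we have $0\le\sigma_n\le\sigma$ and $\rho_0\le\rho_n\le\rho_c(\sigma)$.
- (A7) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Give $E=E_1\times E_2$ the $\ell_2$-sum norm. For $z=(x,x')$, put
$$h(z)=f(x)+g(x'),\quad \mathcal Az=(Ax,Cx'),\quad \mathcal Bz=Bx\times Dx',\quad \mathcal Tz=(Tx,Gx'),\quad Lz=Sx-Kx'.$$
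Then $h$ is a regular kernel, $\mathcal T$ is Bregman relatively $h$-nonexpansive, and
$$\Omega=F_h(\mathcal T)\cap(\mathcal A+\mathcal B)^{-1}0\cap\ker L.$$
This set is closed and convex, because $F_h(\mathcal T)$ is the intersection over $y\in E$ of the closed convex sets $\{z:D_h(z,\nabla h^*(\mathcal Ty))\le D_h(z,y)\}$.

**Algorithm 3.1**

**Initialization:** Choose $\bar z,z_0,z_1\in E$ and set $n=1$.

**Step 1:** Compute
$$a_n=\nabla h^*\big(\nabla h(z_n)+\sigma_n(\nabla h(z_n)-\nabla h(z_{n-1}))\big).$$

**Step 2:** For $\lambda>0$, let $y_n(\lambda)$ be the solution $y$ of $0\in J(y-a_n)+\lambda(\mathcal Aa_n+\mathcal By)$. Let $\lambda_n$ be the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that
$$\lambda\|\mathcal Ay_n(\lambda)-\mathcal Aa_n\|\le\tfrac12\|y_n(\lambda)-a_n\|.\tag{5}$$
Put $y_n=y_n(\lambda_n)$ and $v_n=\lambda_n^{-1}J(a_n-y_n)+\mathcal Ay_n-\mathcal Aa_n$.

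**Step 3:** Choose $j_n\in J_{E_3}(La_n)$ and compute $u_n=P^h_{Q_n}(a_n)$, where
$$Q_n=\{z:\langle z-y_n,v_n\rangle\le0,\ \langle Lz,j_n\rangle\le0\}.$$

**Step 4:** Compute
$$z_{n+1}=\nabla h^*\Big((1-\rho_n)\nabla h(a_n)+\rho_n\big[\alpha_n\nabla h(\bar z)+(1-\alpha_n)\mathcal Tu_n\big]\Big).$$
Increase $n$ by one and return to Step 1.

*Remark 1.* Steps 2 and 3 combine the line search of Tseng [19] with the half-space projection of Solodov and Svaiter [18]. The resolvent in Step 2 is centred at $a_n$, so it differs from the Bregman resolvent used in [25]. The numbers $\sigma_n\in[0,\sigma]$ are arbitrary, and $\sigma_n\equiv\sigma$ is allowed.

We first study the recursion
$$\omega_n=\xi_n+\sigma_n(\xi_n-\xi_{n-1}),\qquad\xi_{n+1}=(1-\rho_n)\omega_n+\rho_n\eta_n\tag{6}$$
in a Banach space $X$, where the vectors $\eta_n$ are arbitrary. Define
$$\kappa=\frac{2\sigma}{1-\sigma},\qquad s_n=\frac{\sigma_n}{\kappa}\in\Big[0,\frac{1-\sigma}2\Big],\qquad\zeta_n=\xi_n+\kappa(\xi_n-\xi_{n-1}).$$

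**Lemma 7.** Assume (A6). Then $\omega_n=(1-s_n)\xi_n+s_n\zeta_n$. Moreover, each of $\xi_{n+1}$ and $\zeta_{n+1}$ has the form
$$(1-c)\big[(1-t)\xi_n+t\zeta_n\big]+c\,\eta_n,\qquad\rho_n\le c\le\frac{1-\sigma}{1+\sigma},\quad0\le t\le\min\{1,C_\sigma s_n\},\tag{7}$$
where $C_\sigma$ depends only on $\sigma$.

*Proof.* The formula for $\omega_n$ is immediate. For $\xi_{n+1}$, take $c=\rho_n$ and $t=s_n$. Since $\zeta_{n+1}=(1+\kappa)\xi_{n+1}-\kappa\xi_n$, we have
$$\zeta_{n+1}=\big[(1+\kappa)(1-\rho_n)(1-s_n)-\kappa\big]\xi_n+(1+\kappa)(1-\rho_n)s_n\zeta_n+(1+\kappa)\rho_n\eta_n.\tag{8}$$
The three coefficients add up to $1$. As $1-\rho_c(\sigma)=4\sigma/(1+\sigma)^2$, the first is at least
$$\frac{1+\sigma}{1-\sigma}\cdot\frac{4\sigma}{(1+\sigma)^2}\cdot\frac{1+\sigma}2-\kappa=0.$$
Thus (7) holds with $c=(1+\kappa)\rho_n\le\frac{1-\sigma}{1+\sigma}$ and $t=(1+\kappa)(1-\rho_n)s_n/(1-c)$. $\square$

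**Lemma 8.** Assume (6), (A6) and (A7). Let $H:X\to[0,\infty)$ be convex and uniformly convex on bounded sets, with bounded sublevel sets.

(i) If $H(\eta_n)\le\max\{H(\omega_n),M_0\}$ for some constant $M_0$ and all $n$, then $\{\xi_n\}$, $\{\zeta_n\}$, $\{\omega_n\}$ and $\{\eta_n\}$ are bounded.

(ii) Suppose in addition that
$$H(\eta_n)\le(1-\alpha_n)\big(H(\omega_n)-e_n\big)+\alpha_nb_n,\tag{9}$$
where $e_n\ge0$ and $\{b_n\}$ is bounded. Suppose also that $\limsup b_n\le0$ along every subsequence on which $e_n\to0$ and $\eta_n-\omega_n\to0$. Then $H(\xi_n)\to0$.

*Proof.* Put $\Gamma_n=\max\{H(\xi_n),H(\zeta_n)\}$. Lemma 7 gives $H(\omega_n)\le\Gamma_n$ and $\Gamma_{n+1}\le\max\{\Gamma_n,M_0\}$. This proves (i).

Let $\psi$ be a modulus of convexity of $H$ on a ball containing the four sequences. Choose whichever of $\xi_{n+1},\zeta_{n+1}$ attains $\Gamma_{n+1}$. Write it as in (7), in the form $(1-c_n)m_n+c_n\eta_n$ with $m_n=(1-t_n)\xi_n+t_n\zeta_n$. Then
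$$H(m_n)\le\Gamma_n,\qquad H(\omega_n)\le\Gamma_n-s_n(1-s_n)\psi(\|\xi_n-\zeta_n\|).$$
Together with (9), this gives
$$\Gamma_{n+1}\le(1-c_n\alpha_n)\Gamma_n+c_n\alpha_nb_n-r_n,$$
where
$$r_n=c_n(1-\alpha_n)\big[e_n+s_n(1-s_n)\psi(\|\xi_n-\zeta_n\|)\big]+c_n(1-c_n)\psi(\|m_n-\eta_n\|).$$

Consider a subsequence along which $\liminf(\Gamma_{n+1}-\Gamma_n)\ge0$. Along it, $r_n\to0$. The numbers $c_n$ stay away from $0$ and $1$, and $s_n\le\frac12$. Hence
$$e_n\to0,\qquad m_n-\eta_n\to0,\qquad s_n\psi(\|\xi_n-\zeta_n\|)\to0.$$
By boundedness, the last limit gives $s_n\|\xi_n-\zeta_n\|\to0$. Therefore
$$\|m_n-\omega_n\|\le(C_\sigma+1)s_n\|\xi_n-\zeta_n\|\to0,$$
and so $\eta_n-\omega_n\to0$. By hypothesis, $\limsup b_n\le0$ along this subsequence. Lemma 3, with $\beta_n=c_n\alpha_n$, gives $\Gamma_n\to0$. $\square$

**Lemma 9.** Assume (A1)–(A5). Then Step 2 terminates and $\Omega\subset Q_n$. If, along a subsequence, $a_n\rightharpoonup z$ and $u_n-a_n\to0$, then $0\in(\mathcal A+\mathcal B)z$ and $Lz=0$.

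*Proof.* By Lemma 2, $y_n(\lambda)$ is well defined, and
$$\lambda^{-1}J(a_n-y_n(\lambda))-\mathcal Aa_n\in\mathcal By_n(\lambda).$$
Put $t(\lambda)=\|y_n(\lambda)-a_n\|$. Monotonicity of $\mathcal B$ gives
$$\big(t(\lambda')-t(\lambda)\big)\Big(\frac{t(\lambda)}\lambda-\frac{t(\lambda')}{\lambda'}\Big)\ge0.$$
Hence $t(\lambda)$ is nondecreasing and $t(\lambda)/\lambda$ is nonincreasing.

Suppose that (5) always fails. Then $t(1)>0$, and for $\lambda=2^{-k}$,
$$\|\mathcal Ay_n(\lambda)-\mathcal Aa_n\|>\frac{t(\lambda)}{2\lambda}\ge\frac{t(1)}2.$$
The left side is bounded, since $\mathcal A$ is bounded on bounded sets. Thus $t(\lambda)\to0$, and the left side tends to $0$. This is a contradiction.

Since $v_n\in(\mathcal A+\mathcal B)y_n$, monotonicity gives $\Omega\subset Q_n$. Put $t_n=\|y_n-a_n\|$. By (5),
$$\langle a_n-y_n,v_n\rangle\ge\frac{t_n^2}{2\lambda_n},\qquad\|v_n\|\le\frac{3t_n}{2\lambda_n}.$$
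As $\langle u_n-y_n,v_n\rangle\le0$, it follows that $t_n\le3\|a_n-u_n\|$, which tends to $0$ along the subsequence.

If $\lambda_n=1$, then $\|v_n\|\le\frac32t_n$. If $\lambda_n<1$, the rejected point $y_n'=y_n(2\lambda_n)$ satisfies $t_n\le\|y_n'-a_n\|\le2t_n$, and so
$$t_n/\lambda_n\le4\|\mathcal Ay_n'-\mathcal Aa_n\|.$$
By uniform continuity, $v_n\to0$ along the subsequence. Since $y_n\rightharpoonup z$, maximal monotonicity gives $0\in(\mathcal A+\mathcal B)z$.

Finally,
$$\|La_n\|^2\le\langle L(a_n-u_n),j_n\rangle\le\|L\|\,\|a_n-u_n\|\,\|La_n\|.$$
Thus $La_n\to0$ along the subsequence, and $Lz=0$. $\square$

**Theorem 1.** Under (A1)–(A7), the sequence $\{z_n\}$ generated by Algorithm 3.1 converges strongly to $z^*=P^h_\Omega(\bar z)$.

*Proof.* In $X=E^*$, put
$$\xi_n=\nabla h(z_n),\qquad\omega_n=\nabla h(a_n),\qquad\eta_n=\alpha_n\nabla h(\bar z)+(1-\alpha_n)\mathcal Tu_n.$$
These sequences satisfy (6). By Lemma 1, Lemma 8 applies to the function
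$$H(\xi)=h(z^*)-\langle z^*,\xi\rangle+h^*(\xi)=D_h(z^*,\nabla h^*(\xi)).$$
With $e_n=D_h(u_n,a_n)$, assumption (A3) and Lemma 1(iii) give
$$H(\mathcal Tu_n)\le H(\nabla h(u_n))\le H(\omega_n)-e_n.\tag{10}$$
Hence $H(\eta_n)\le\max\{H(\omega_n),D_h(z^*,\bar z)\}$. By Lemma 8(i) and (10), the sequences $\{\eta_n\}$, $\{a_n\}$, $\{u_n\}$ and $\{\mathcal Tu_n\}$ are bounded.

Put $b_n=\langle\nabla h^*(\eta_n)-z^*,\nabla h(\bar z)-\nabla h(z^*)\rangle$. The gradient inequality for $H$ at $\eta_n$, followed by convexity, gives
$$H(\eta_n)\le H\big(\alpha_n\nabla h(z^*)+(1-\alpha_n)\mathcal Tu_n\big)+\alpha_nb_n\le(1-\alpha_n)H(\mathcal Tu_n)+\alpha_nb_n.$$
With (10), this is (9).

Suppose that $e_n\to0$ and $\eta_n-\omega_n\to0$ along a subsequence. Since $\eta_n-\mathcal Tu_n\to0$, Lemma 1 shows that along it
$$u_n-a_n\to0,\qquad\nabla h^*(\eta_n)-a_n\to0,\qquad\mathcal Tu_n-\nabla h(u_n)\to0.$$
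By (A3) and Lemma 9, every weak cluster point of this subsequence of $\{a_n\}$ lies in $\Omega$. Reflexivity and Lemma 1(iii) then give $\limsup b_n\le0$ along it. By Lemma 8(ii), $D_h(z^*,z_n)\to0$, and hence $z_n\to z^*$. $\square$

The next theorem concerns mappings that are nonexpansive for the norm.

**Theorem 2.** Let $X$ be a Banach space and let $N:X\to X$ be nonexpansive with a fixed point $q$. Let $0<\sigma<1$ and $0<\rho\le\rho_c(\sigma)$. For the iteration (2), put
$$R=\max\{\|\xi_1-q\|,\|\zeta_1-q\|\},\qquad b=\tfrac12(1-\rho)(1+\sigma).$$

(i) If $N$ has Lipschitz constant $\theta\le1$, then $\|\xi_{n+1}-q\|\le(1-\rho(1-\theta))^nR$.

(ii) For all $n\ge1$,
$$\|N\omega_{n+1}-\omega_{n+1}\|\le\frac{2(1-\sigma)R}{\rho}\sqrt{\frac{1-b}{\pi bn}}.$$

(iii) If $X$ is uniformly convex with a Fréchet differentiable norm, then $\{\xi_n\}$ converges weakly to a fixed point of $N$.

(iv) Let $X$ be uniformly convex and uniformly smooth, let $\bar\xi\in X$, and assume (A6) and (A7). Then the iteration (6) with $\eta_n=\alpha_n\bar\xi+(1-\alpha_n)N\omega_n$ converges strongly to a fixed point of $N$.

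*Proof.* (i) By Lemma 7, the quantity $\max\{\|\xi_n-q\|,\|\zeta_n-q\|\}$ is multiplied by at most $1-\rho(1-\theta)$ at each step.

(ii) Here $s_n=s=(1-\sigma)/2$. The coefficient of $\xi_n$ in $\xi_{n+1}$ and the coefficient of $\zeta_n$ in (8) both equal $b$. Therefore
$$(\xi_{n+1},\zeta_{n+1})=b(\xi_n,\zeta_n)+(1-b)\mathcal N(\xi_n,\zeta_n),$$
where, with $\omega=(1-s)\xi+s\zeta$,
$$(1-b)\mathcal N(\xi,\zeta)=\Big((1-\rho)s\zeta+\rho N\omega,\ \big[(1+\kappa)b-\kappa\big]\xi+(1+\kappa)\rho N\omega\Big).$$
All coefficients are nonnegative. So the norms of the increments of the two components of $\mathcal N$ are bounded by those of $\xi$ and $\zeta$ through the matrix
$$\frac1{1-b}\begin{pmatrix}1-s-b&s\\ s&1-s-b\end{pmatrix}.$$
This matrix is doubly stochastic. Hence $\mathcal N$ is nonexpansive on $X\times X$, both for the maximum norm and for the $\ell_2$-sum norm. It fixes $(q,q)$.

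Adding the two recursions gives
$$(\xi_{n+1}-\xi_n)+(\zeta_{n+1}-\zeta_n)=\frac{2\rho}{1-\sigma}(N\omega_n-\omega_n).\tag{11}$$
Now (ii) follows from (11) and Lemma 4, applied in the maximum norm.

(iii) At a fixed point $(\xi,\zeta)$ of $\mathcal N$, identity (11) gives $N\omega=\omega$, and then (2) gives $\xi=\omega$. It remains to apply Lemma 4 in the $\ell_2$-sum norm.

(iv) Take $q$ from Lemma 5, and put $H=\frac12\|\cdot-q\|^2$, $e_n=0$ and $b_n=\langle\bar\xi-q,J(\eta_n-q)\rangle$. The hypothesis of Lemma 8(i) holds with $M_0=H(\bar\xi)$. The gradient inequality gives (9), as in Theorem 1. If $\eta_n-\omega_n\to0$ along a subsequence, then $\eta_n-N\eta_n\to0$ along it, so $\limsup b_n\le0$ there by Lemma 5. Lemma 8(ii) completes the proof. $\square$

*Remark 2.* The order $n^{-1/2}$ in (ii) cannot be improved. Let $N$ be multiplication by $e^{i\vartheta}$ on $\mathbb C$. Then $\xi_n=r^n$ solves (2) when $r^2=(1-\rho+\rho e^{i\vartheta})((1+\sigma)r-\sigma)$. The root near $1$ is $r=1+i\rho\vartheta/(1-\sigma)+O(\vartheta^2)$. For $\vartheta=n^{-1/2}$, the residual at step $n$ is therefore at least a constant times $n^{-1/2}$.

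We turn to necessity. A stationary linear method computes its evaluation points as $\omega_n=\sum_{k\ge1}w_kN\omega_{n-k}$ with $\sum w_k=1$. We say that the weights *overshoot* if
$$\sum_{k\ge1}w_k=1,\qquad\sum_{k\ge1}k^2|w_k|<\infty,\qquad\tau_j:=\sum_{k>j}w_k<0\ \text{ for some }j.$$
To obtain a contraction, we need an orbit on which the method increases the distance between every pair of points.

**Lemma 10.** Suppose that $(w_k)$ overshoots. Then there are $d\in\mathbb N$, $\gamma>1$, $M\ge1$, $\varepsilon\in(0,1]$ and vectors $\eta_n\in\mathbb R^d$ $(n\in\mathbb Z)$ with $\|\eta_n\|_\infty=M\gamma^n$, such that the vectors $\omega_n=\sum_kw_k\eta_{n-k}$ satisfy
$$\|\omega_n-\omega_{n-m}\|_\infty\ge\|\eta_n-\eta_{n-m}\|_\infty+\varepsilon\gamma^n\qquad(n\in\mathbb Z,\ m\ge1).\tag{12}$$

*Proof.* Since $\tau_i\to0$, there is a last index $j$ at which $\tau_i$ attains its negative minimum. Hence there is $\delta\in(0,1]$ with
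$$\tau_j\le-\delta,\qquad\tau_{j+m}-\tau_j\ge\delta\quad(m\ge1).\tag{13}$$
Let $\Lambda$ be a large integer. Constants in $O(\cdot)$ below depend only on $(w_k)$. Put
$$M=\Lambda/4,\qquad\gamma=1+\Lambda^{-3},\qquad\nu=\Lambda^4.$$
Define $\varphi(x)=x-x^2/(2\Lambda)$ for $0\le x\le\Lambda$, and $\varphi(x)=2M$ for $x\ge\Lambda$. This function is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)\ge\frac12$.

Let $\mathcal U$ be the set of $\nu$-periodic functions $u:\mathbb Z\to[-M,M]$ such that $|u(i)-u(i')|\le\varphi(|i-i'|)$ for all $i,i'$. It is a shift-invariant polytope. The composition of $\varphi$ with the cyclic distance is a metric on $\mathbb Z/\nu\mathbb Z$. By Lemma 6, a function defined on part of $\mathbb Z/\nu\mathbb Z$ extends to an element of $\mathcal U$ if it is bounded by $M$ and $1$-Lipschitz for this metric.

Let $u_1,\dots,u_d$ be the vertices of $\mathcal U$, and set
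$$\eta_n=\gamma^n\big(u_1(n),\dots,u_d(n)\big).$$
The constant function $M$ lies in $\mathcal U$, so $\|\eta_n\|_\infty=M\gamma^n$. Write $\widehat u(n)=\sum_kw_k\gamma^{-k}u(n-k)$. Fix $m\ge1$ and put $t=\gamma^{-m}$. By linearity and shift invariance,
$$\gamma^{-n}\|\omega_n-\omega_{n-m}\|_\infty=\max_{u\in\mathcal U}|\widehat u(m)-t\widehat u(0)|,\tag{14}$$
$$\gamma^{-n}\|\eta_n-\eta_{n-m}\|_\infty\le\min\{\varphi(m)+(1-t)M,\ (1+t)M\}.\tag{15}$$

Both $M\sum_{k>\Lambda}|w_k|$ and $M\sum_k|w_k|(1-\gamma^{-k})$ are $O(1/\Lambda)$. Consequently, if $v:\mathbb Z\to[-M-1,M+1]$ agrees with $u\in\mathcal U$ at $n-1,\dots,n-\Lambda$, then
$$\widehat u(n)=\sum_kw_kv(n-k)+O(1/\Lambda).\tag{16}$$
We show that (14) exceeds the right side of (15) by at least $\delta/2-O(1/\Lambda)$.

*Case 1: $m\le2\Lambda$.* Put $\mu=\sum kw_k$ and $\phi(x)=\frac12\operatorname{sign}(x)\varphi(2|x|)$. Then $\phi$ is nondecreasing, $|\phi|\le M$, and $\phi'(x)=(1-2|x|/\Lambda)_+$.

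We also have $|\phi(x)-\phi(y)|\le\varphi(|x-y|)$. This follows from subadditivity of $\varphi$ when $x,y$ have the same sign, and from concavity otherwise. Define
$$v(i)=\phi\big(i+\mu-\tfrac m2\big)+\tfrac12\mathbf 1_{\{i<-j\}}.$$
The first term is nondecreasing, while the second drops once by $\frac12\le\varphi(1)$. Hence $|v(i)-v(i')|\le\varphi(|i-i'|)$. For $i<-j$ we have $v(i)\le|\mu|+\frac12$, so $|v|\le M$ when $\Lambda$ is large. Thus some $u\in\mathcal U$ agrees with $v$ on $[-\Lambda,2\Lambda]$.

Since $\sum w_k(\mu-k)=0$ and $\phi'$ is $(2/\Lambda)$-Lipschitz, Taylor's formula gives
$$\sum_kw_k\phi(x+\mu-k)=\phi(x)+O(1/\Lambda)$$
uniformly in $x$. By (16) and (13),
$$\widehat u(m)-\widehat u(0)=\varphi(m)+\tfrac12(\tau_{j+m}-\tau_j)+O(1/\Lambda)\ge\varphi(m)+\tfrac\delta2-O(1/\Lambda).$$
Finally, $1-t\le2\Lambda^{-2}$, so $(1-t)M$ and $(1-t)\widehat u(0)$ are $O(1/\Lambda)$. The claim follows in this case.

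*Case 2: $m>2\Lambda$ and $\operatorname{dist}(m,\nu\mathbb Z)\ge2\Lambda$.* For $1\le k\le\Lambda$, prescribe
$$u(m-k)=M-\tfrac12\mathbf 1_{\{k>j\}},\qquad u(-k)=-M+\tfrac12\mathbf 1_{\{k>j\}}.\tag{17}$$
The two windows are at cyclic distance at least $\Lambda$, where $\varphi=2M$. Within each window the values differ by at most $\varphi(1)$. So (17) extends to some $u\in\mathcal U$. By (16),
$$\widehat u(m)-t\widehat u(0)=(1+t)\big(M-\tfrac12\tau_j\big)+O(1/\Lambda)\ge(1+t)M+\tfrac\delta2-O(1/\Lambda).$$

*Case 3: $m>2\Lambda$ and $\operatorname{dist}(m,\nu\mathbb Z)<2\Lambda$.* Then $m\ge\nu/2$, so $t\le2^{-\Lambda/2}$ and $tM=O(1/\Lambda)$. Prescribe only the first window in (17). We again obtain
$$\widehat u(m)-t\widehat u(0)\ge(1+t)M+\tfrac\delta2-O(1/\Lambda).$$

For large $\Lambda$, (12) therefore holds with $\varepsilon=\delta/4$. $\square$

**Theorem 3.** Suppose that $(w_k)$ overshoots. Then there are $d\in\mathbb N$, $p_0\in[2,\infty)$, $\gamma>1$ and $\bar\alpha\in(0,1)$ with the following property. For every sequence $(\alpha_n)_{n\in\mathbb Z}$ in $[0,\bar\alpha]$, there are a mapping $N:\mathbb R^d\to\mathbb R^d$ and vectors $\omega_n$ such that

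(i) $N0=0$, and $N$ is a strict contraction of $\ell_p^d$ for every $p\in[p_0,\infty]$;

(ii) $\omega_n=\sum_kw_k(1-\alpha_{n-k})N\omega_{n-k}$ for all $n\in\mathbb Z$;

(iii) $\gamma^{-n}\|\omega_n\|_\infty$ is bounded above and is at least $1$.

*Proof.* Take $\eta_n$ and $\omega_n$ from Lemma 10, and put $W=\sum|w_k|$. Then $\|\omega_n\|_\infty\le WM\gamma^n$. Letting $m\to\infty$ in (12) gives
$$\|\omega_n\|_\infty\ge\|\eta_n\|_\infty+\varepsilon\gamma^n.\tag{18}$$
This proves (iii). By (12) and (18), the points $\omega_n$ are distinct and nonzero.

Put $\bar\alpha=\varepsilon/(8M)$, and define $N0=0$ and $N\omega_n=\eta_n/(1-\alpha_n)$. Then (ii) holds, and $\|N\omega_n-\eta_n\|_\infty\le\varepsilon\gamma^n/4$. For $i<n$, (12) gives
$$\|N\omega_n-N\omega_i\|_\infty\le\|\omega_n-\omega_i\|_\infty-\tfrac12\varepsilon\gamma^n\le\theta\|\omega_n-\omega_i\|_\infty,\qquad\theta=1-\frac{\varepsilon}{4WM}.$$
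By (18), the same estimate holds with $0$ in place of $\omega_i$.

Extend $N$ to a $\theta$-Lipschitz mapping of $\ell_\infty^d$ by Lemma 6. Its Lipschitz constant on $\ell_p^d$ is at most $d^{1/p}\theta$, which is less than $1$ for all large $p$. $\square$

**Theorem 4.** Let $0<\sigma<1$ and $0<\rho\le1$. The following statements are equivalent.

(a) $\rho\le\big(\frac{1-\sigma}{1+\sigma}\big)^2$.

(b) The iteration (2) converges, from all starting points, for every strict contraction of every Banach space.

(c) The iteration (2) is bounded, from all starting points, for every strict contraction of every $\ell_p^d$ with $2\le p<\infty$.

(d) Algorithm 3.1 with $\sigma_n\equiv\sigma$ and $\rho_n\equiv\rho$ converges strongly for all data satisfying (A1)–(A5) and (A7).

If (a) fails, then (c) and (d) fail with exponentially growing iterates.

*Proof.* By Theorems 1 and 2, (a) implies (b) and (d). Clearly (b) implies (c).

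Suppose that $\rho>\rho_c(\sigma)$. Put $\chi(x)=1-(1-\rho)(1+\sigma)x+(1-\rho)\sigma x^2$, and define
$$\sum_{k\ge1}\tilde w_kx^k=\frac{\rho x}{\chi(x)},\qquad\sum_{k\ge1}w_kx^k=(1+\sigma-\sigma x)\frac{\rho x}{\chi(x)}.$$
If $\rho=1$, then $\chi=1$. If $\rho<1$, the discriminant of $\chi$ is negative, so $\chi(x)=(1-rx)(1-\bar rx)$ with $r$ nonreal and $|r|^2=(1-\rho)\sigma<1$. In both cases the coefficients decay geometrically. Also $\sum w_k=1$, because $\chi(1)=\rho$. Moreover,
$$\sum_{j\ge0}\tau_jx^j=\frac{1-\sum_kw_kx^k}{1-x}=\frac{1-\sigma x}{\chi(x)}.\tag{19}$$
If $\rho=1$, then $\tau_1=-\sigma<0$. If $\rho<1$, then $\tau_j=\operatorname{Re}(cr^j)$ for some $c\ne0$, and this is negative for some $j$ because $r$ is not real. Thus $(w_k)$ overshoots.

Apply Theorem 3 and put $\xi_n=\sum_k\tilde w_k(1-\alpha_{n-k})N\omega_{n-k}$. The generating functions show that
$$\omega_n=\xi_n+\sigma(\xi_n-\xi_{n-1}),\qquad\xi_{n+1}=(1-\rho)\omega_n+\rho(1-\alpha_n)N\omega_n.\tag{20}$$
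With $\alpha_n\equiv0$, this is an orbit of (2) with $\|\omega_n\|_p\ge\gamma^n$. Hence (c) fails.

For (d), take $\alpha_n=\bar\alpha/n$ for $n\ge1$ and $\alpha_n=0$ otherwise. Let $E_1$ be the dual of $\ell_{p_0}^d$, with $f=\frac12\|\cdot\|^2$ and $T=N\circ\nabla f$. Then $T$ is continuous, $F_f(T)=\{0\}$, and
$$D_f(0,\nabla f^*(Tx))=\tfrac12\|N\nabla f(x)\|^2\le\tfrac12\|\nabla f(x)\|^2=D_f(0,x).$$
So $T$ is Bregman relatively $f$-nonexpansive.

Take $E_2=E_3=\mathbb R$, $g=\frac12|\cdot|^2$, $G=\nabla g$ and $\bar z=0$, and let $A,B,C,D,S,K$ all be zero. Then $u_n=a_n$. Start the first component of Algorithm 3.1 at $\nabla f^*(\xi_0)$ and $\nabla f^*(\xi_1)$. In dual variables, this component is (20). Hence (d) fails. $\square$

## 4 | APPLICATION

### 4.1 | $f$-Fixed Points of $f$-Nonexpansive Mappings

The class of $f$-nonexpansive mappings is defined in [25], but the convergence theorem there concerns the Bregman relatively $f$-nonexpansive class. For the $f$-fixed point problem alone, we obtain the following.

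**Corollary 1.** Let $E$ be uniformly convex and uniformly smooth, let $f$ be a regular kernel, and let $T$ be $f$-nonexpansive with $F_f(T)\ne\emptyset$. Under (A6) and (A7), and for any $\bar x,x_0,x_1\in E$, the iteration
$$a_n=\nabla f^*\big(\nabla f(x_n)+\sigma_n(\nabla f(x_n)-\nabla f(x_{n-1}))\big),$$
$$x_{n+1}=\nabla f^*\big((1-\rho_n)\nabla f(a_n)+\rho_n[\alpha_n\nabla f(\bar x)+(1-\alpha_n)Ta_n]\big)$$
converges strongly to a point of $F_f(T)$. As a condition valid for all such data, the bound $\rho_c(\sigma)$ in (A6) cannot be increased.

*Proof.* Apply Theorem 2(iv) to the nonexpansive mapping $T\circ\nabla f^*$ of $E^*$, and use the continuity of $\nabla f^*$. The mapping $T$ in the proof of Theorem 4 is $f$-nonexpansive, which gives the last assertion. $\square$

### 4.2 | Polyak's Heavy Ball Method

**Corollary 2.** Let $0<\sigma<1$ and $0<\rho\le1$. The iteration
$$\xi_{n+1}=\xi_n+\rho(N\xi_n-\xi_n)+\sigma(\xi_n-\xi_{n-1})$$
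converges for every strict contraction $N$ of every Banach space, from all starting points, if and only if $\rho\le(1-\sqrt\sigma)^2$.

*Proof.* Put $r=\sqrt\sigma$ and $\zeta_n=\xi_n+\frac r{1-r}(\xi_n-\xi_{n-1})$. Then
$$\xi_{n+1}=\big(1-\rho-r(1-r)\big)\xi_n+r(1-r)\zeta_n+\rho N\xi_n,$$
$$\zeta_{n+1}=\Big(1-r-\frac\rho{1-r}\Big)\xi_n+r\zeta_n+\frac\rho{1-r}N\xi_n.$$
If $\rho\le(1-r)^2$, both are convex combinations, and the proof of Theorem 2(i) applies.

Otherwise, $\chi(x)=1-(1+\sigma-\rho)x+\sigma x^2$ has nonreal zeros of modulus $1/r$. The weights of the method have generating function $\rho x/\chi(x)$, and they satisfy (19) with this $\chi$. So they overshoot. Theorem 3, with $\alpha_n\equiv0$, gives the unbounded orbit $\xi_n=\omega_n$. $\square$

## 5 | EXAMPLE

**Example 1.** Let $\sigma=\frac13$. Then $\kappa=1$, $\rho_c=\frac14$ and $\rho_H=\frac12$.

At the critical value $\rho=\frac14$, the iteration (2) becomes
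$$\omega_n=\tfrac23\xi_n+\tfrac13\zeta_n,\qquad\xi_{n+1}=\tfrac12\xi_n+\tfrac14\zeta_n+\tfrac14N\omega_n,\qquad\zeta_{n+1}=\tfrac12\zeta_n+\tfrac12N\omega_n.$$
For a nonexpansive mapping with a fixed point, Theorem 2 gives $\|N\omega_{n+1}-\omega_{n+1}\|\le16R/(3\sqrt{\pi n})$ in every Banach space.

Now take $\rho=\frac25$, which lies in the Hilbert range (3). Formula (19) gives
$$(\tau_0,\dots,\tau_5)=\Big(1,\ \frac7{15},\ \frac{13}{75},\ \frac{17}{375},\ \frac3{1875},\ -\frac{73}{9375}\Big).$$
This overshoot of less than one percent is enough for exponential divergence on a strict contraction of some $\ell_p^d$.

Such a contraction cannot be linear. Indeed, a linear strict contraction of $\ell_p^d$ has spectral radius less than $1$. It is therefore a strict contraction for some Euclidean norm, and (2) converges for it by (3).

## 6 | CONCLUSION

Critical damping is the exact limit for constant inertia when a method must work in all Banach spaces. At or below this limit, the inertial iteration is a Krasnosel'skiĭ–Mann iteration on the square of the space. With an anchor, it solves the split equality problem (1) under (A1)–(A7), with no safeguard on the inertial term. Above the limit, it fails for a strict contraction of a finite-dimensional uniformly convex and uniformly smooth space.

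We do not claim that inertia accelerates the method: by Remark 2, the worst-case order of the residual is the same as without inertia. The exponent $p$ and the dimension $d$ in the counterexample depend on $(\sigma,\rho)$, and the exact range in a single space $L_p$ with $p\neq2$ is not determined here.
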